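# A Short Convergence Proof for the Accelerated Linearized Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Ouyang, Chen, Lan and Pasiliao for the accelerated linearized alternating direction method of multipliers (AADMM). The idea is to read the penalty term of each subproblem as a proximal term centered at the other block. Comparing each subproblem's minimizer with an optimal solution then gives inequalities that already telescope, and no cross terms between the blocks arise. A single summation bounds both the primal and feasibility residuals on possibly unbounded sets. We also correct one constant in the original statement and show that the corrected constant is asymptotically sharp. The accelerated rates for bounded domains follow from the same estimate.

## 1. Introduction

Let $\mathcal W$, $\mathcal X$ and $\mathcal Y$ be Euclidean spaces. This paper concerns the affine equality constrained composite optimization (AECCO) problem

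$$
\min_{x\in X,\ w\in\mathcal W}\ G(x)+F(w)\quad\text{s.t.}\quad Bw-Kx=b. \tag{1.1}
$$

Here $X\subseteq\mathcal X$ is closed and convex, $B:\mathcal W\to\mathcal Y$ and $K:\mathcal X\to\mathcal Y$ are linear, and $F:\mathcal W\to\mathbb R$ is convex. The function $G:X\to\mathbb R$ is convex and differentiable, and for some $L_G>0$ it satisfies

$$
G(x')\le G(x)+\langle\nabla G(x),x'-x\rangle+\frac{L_G}{2}\|x'-x\|^2,\qquad\forall x,x'\in X. \tag{1.2}
$$

Taking $B=I$ and $b=0$ gives the unconstrained composite optimization (UCO) problem

$$
\min_{x\in X}\ f(x):=G(x)+F(Kx), \tag{1.3}
$$

of which total variation image reconstruction is a standard instance.

### 1.1. Notations and terminologies

We keep the notation of Ouyang, Chen, Lan and Pasiliao [9]. All references to statements in [9] are to its arXiv version of January 2014.

Fix an optimal solution $(w^*,x^*)$ of (1.1), with value $f^*$. As in [9], we assume that it extends to a saddle point $(w^*,x^*,y^*)$ of the Lagrangian, that is,

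$$
G(x)+F(w)-f^*\ge\langle y^*,Bw-Kx-b\rangle,\qquad\forall x\in X,\ w\in\mathcal W. \tag{1.4}
$$

The *primal residual* of $(w,x)$ is $G(x)+F(w)-f^*$, and its *feasibility residual* is $\|Bw-Kx-b\|$.

The method starts from a point $x_1\in X$ and the multiplier $y_1=0$. It has a switch $\chi\in\{0,1\}$, where $\chi=1$ means that the penalty term is linearized in the $x$-subproblem. We write

$$
D_{x^*}:=\|x_1-x^*\|,\qquad D_{y^*}:=\|y^*\|,\qquad R:=\chi\|K\|D_{x^*}+(1-\chi)\|K(x_1-x^*)\|.
$$

### 1.2. Accelerated ADMM and its convergence analysis

The alternating direction method of multipliers (ADMM) and its linearized variants converge at the ergodic rate $\mathcal O(1/N)$; see, e.g., [2, 5]. The main theorem of [9], Theorem 2.9 there, improves the dependence on $L_G$ without any boundedness assumption. It shows that the primal and feasibility residuals of AADMM are, respectively,

$$
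\mathcal O\left(\frac{L_GD_{x^*}^2}{N^2}+\frac{R^2}{N}\right)\quad\text{and}\quad\mathcal O\left(\frac{\sqrt{L_G}D_{x^*}}{N^{3/2}}+\frac{R+D_{y^*}}{N}\right). \tag{1.5}
$$

The proof in [9] writes the first-order conditions of the two subproblems in terms of the new multiplier. This creates cross terms between the blocks, and further cross terms because the dual stepsize differs from the penalty parameters. Three groups of identities turn these terms into squared norms. A perturbed gap function then converts the result into (1.5). Later work includes the following.

1) *First-order conditions.* Xu [13] follows [9] to accelerate the one-block method and the strongly convex two-block method, and a stochastic variant is studied in [15]. Cross terms between the blocks appear in both works; see, e.g., [13, Lemma 2.7].

2) *Proximal point formulation.* Lu and Yang [8] derive the ergodic rate of ADMM in a few lines by writing it as a proximal point method in a fixed seminorm. Their dual stepsize equals a constant penalty parameter, and acceleration is not treated.

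3) *Estimates at a fixed multiplier.* Sabach and Teboulle [10] reduce the analysis of many Lagrangian methods to one inequality for the augmented Lagrangian at a fixed multiplier, which is then verified for each method. Yu and Neely [14] analyze a parallel method by combining strong convexity of its subproblem with the change in the squared norm of the multiplier. These two works are the closest to ours in technique. Their methods differ from AADMM, and their rates in the convex case are $\mathcal O(1/N)$.

4) *Other accelerated schemes.* Related rates are obtained for different algorithms in [4, 7, 11].

We are not aware of an earlier proof of the theorem of [9] that avoids the cross terms.

### 1.3. Contribution of the paper

Firstly, we prove the theorem of [9] for the same algorithm, parameters and assumptions by adding three relations, one for each update. The observation behind this is that the penalty term alone makes each subproblem a proximal step. The $x$-step moves from $Bw_t-b$ to $Kx_{t+1}$, and the $w$-step moves from $Kx_{t+1}$ to $Bw_{t+1}-b$. The squared distances of these points to $Kx^*=Bw^*-b$ telescope, as they do in incremental proximal methods [1]. The proof needs no first-order conditions, cross-term identities or perturbed gap function. It consists of Lemmas 2.1 and 2.2 and the summation in Theorem 2.3.

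Secondly, we settle the constant in the primal bound. The statement in [9] has the term $R^2/(2(N-1))$, whereas the proof there gives $R^2/(N-1)$. We prove the latter, and we show in Section 3 that the former is false and the latter is asymptotically sharp. Our feasibility bound is slightly stronger than that of [9]. We also recover Theorems 2.6 and 2.7 of [9] on bounded UCO problems. The backtracking variant is not considered.

The individual tools are known, and we prove each one where it is used:

- Lemma 2.1 is the usual three-point property [3, 12].
- Inequality (2.7) is the usual estimate for an accelerated step [6, 12].
- Writing a linearized penalty as a proximal term is standard [2, 5].
- Keeping the multiplier fixed during the primal steps follows [10, 14].
- Bounding infeasibility through a scalar quadratic inequality is as in [14, Lemma 9]; see also [11].

## 2. A direct analysis of the accelerated ADMM framework

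Algorithm 1 is the method of [9] with its accelerating weights $\alpha_t=2/(t+1)$. We omit the averaged multiplier, which affects neither the iterates nor the output. The subproblems are assumed solvable, as in [9], and any minimizers may be chosen.

---

**Algorithm 1** (AADMM [9]). Take $N\ge2$, $x_1\in X$ and $w_1\in\mathcal W$ with $Bw_1=Kx_1+b$. Put $x_1^{ag}=x_1$, $w_1^{ag}=w_1$ and $y_1=0$. For $t=1,\dots,N-1$, let $x_t^{md}=(1-\alpha_t)x_t^{ag}+\alpha_tx_t$ and compute

$$
\begin{aligned}
x_{t+1}\in\operatorname*{argmin}_{x\in X}\ &\langle\nabla G(x_t^{md}),x\rangle+\langle y_t,Kx\rangle+\frac{\eta_t}{2}\|x-x_t\|^2\\
&-\chi\theta_t\langle Bw_t-Kx_t-b,Kx\rangle+\frac{(1-\chi)\theta_t}{2}\|Bw_t-Kx-b\|^2,
\end{aligned} \tag{2.1}
$$

$$
w_{t+1}\in\operatorname*{argmin}_{w\in\mathcal W}\ F(w)-\langle y_t,Bw\rangle+\frac{\tau_t}{2}\|Bw-Kx_{t+1}-b\|^2, \tag{2.2}
$$

$$
y_{t+1}=y_t-\rho_t(Bw_{t+1}-Kx_{t+1}-b), \tag{2.3}
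$$

$$
(w_{t+1}^{ag},x_{t+1}^{ag})=(1-\alpha_t)(w_t^{ag},x_t^{ag})+\alpha_t(w_{t+1},x_{t+1}). \tag{2.4}
$$

Return $(w_N^{ag},x_N^{ag})$.

---

It is convenient to place the origin at the optimal solution. Replace $X$ by $X-x^*$, $G$ by $G(\cdot+x^*)-G(x^*)$, $F$ by $F(\cdot+w^*)-F(w^*)$, and $b$ by $0$. Since $Bw^*-Kx^*=b$, this translates the primal iterates and leaves the multipliers, residuals and distance constants unchanged. In Lemma 2.2 and in the proofs of this section we may therefore assume that

$$
x^*=0,\qquad w^*=0,\qquad b=0,\qquad G(0)=F(0)=f^*=0. \tag{2.5}
$$

We abbreviate $r_t:=Bw_t-Kx_t$ and $r_t^{ag}:=Bw_t^{ag}-Kx_t^{ag}$, and put

$$
\Delta_t(y):=G(x_t^{ag})+F(w_t^{ag})-\langle y,r_t^{ag}\rangle,\qquad P_t(x):=\eta_t\|x\|^2-\chi\theta_t\|Kx\|^2.
$$

Only $y=0$ is needed for the main theorem. Other values of $y$ are used in Section 2.3.

### 2.1. Main estimations

We begin with the form of the three-point property that we need.

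**Lemma 2.1.** *Let $C$ be a convex set containing $0$, let $Q$ be a quadratic form, and let $h:C\to\mathbb R$ be such that $h-Q$ is convex. If $u$ minimizes $h$ over $C$, then $h(u)+Q(u)\le h(0)$.*

*Proof.* For $0<s<1$, minimality and convexity give

$$
h(u)\le h(su)\le s\,[h(u)-Q(u)]+(1-s)h(0)+s^2Q(u).
$$

Hence $h(u)+sQ(u)\le h(0)$. Let $s\to1$. ∎

The next lemma applies this once to each subproblem.

**Lemma 2.2.** *Suppose that $\theta_t\ge0$, $0<\rho_t\le\tau_t$ and $\eta_t\ge L_G\alpha_t+\chi\theta_t\|K\|^2$. Then, for every $y\in\mathcal Y$,*

$$
\begin{aligned}
(t+1)\Delta_{t+1}(y)-(t-1)\Delta_t(y)\le{}&P_t(x_t)-P_t(x_{t+1})+\theta_t\big(\|Bw_t\|^2-\|Kx_{t+1}\|^2\big)\\
&+\tau_t\big(\|Kx_{t+1}\|^2-\|Bw_{t+1}\|^2\big)\\
&+\rho_t^{-1}\big(\|y_t-y\|^2-\|y_{t+1}-y\|^2\big).
\end{aligned} \tag{2.6}
$$

*Proof.* Let $\ell(x):=G(x_t^{md})+\langle\nabla G(x_t^{md}),x-x_t^{md}\rangle$ and $d:=x_{t+1}-x_t$. We have $\ell\le G$ on $X$, $x_{t+1}^{ag}-x_t^{md}=\alpha_td$, and $L_G\alpha_t\|d\|^2\le P_t(d)$. So (1.2) gives

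$$
G(x_{t+1}^{ag})\le\ell(x_{t+1}^{ag})+\frac{\alpha_t}{2}P_t(d)\le(1-\alpha_t)G(x_t^{ag})+\alpha_t\ell(x_{t+1})+\frac{\alpha_t}{2}P_t(d). \tag{2.7}
$$

Multiplying by $2/\alpha_t=t+1$, and using (2.4) and the convexity of $F$, we obtain

$$
(t+1)\Delta_{t+1}(y)-(t-1)\Delta_t(y)\le2\ell(x_{t+1})+P_t(d)+2F(w_{t+1})-2\langle y,r_{t+1}\rangle. \tag{2.8}
$$

Since $\|Bw_t-Kx\|^2-\|K(x-x_t)\|^2$ differs from $-2\langle r_t,Kx\rangle$ by a constant, twice the objective in (2.1) equals, up to a constant and for either $\chi$,

$$
2\ell(x)+2\langle y_t,Kx\rangle+P_t(x-x_t)+\theta_t\|Bw_t-Kx\|^2.
$$

Apply Lemma 2.1 to this function with $Q=P_t+\theta_t\|K\cdot\|^2$. Using $\ell(0)\le0$ and dropping $\theta_t\|Bw_t-Kx_{t+1}\|^2\ge0$ from the left side, we get

$$
2\ell(x_{t+1})+2\langle y_t,Kx_{t+1}\rangle+P_t(d)\le P_t(x_t)-P_t(x_{t+1})+\theta_t\big(\|Bw_t\|^2-\|Kx_{t+1}\|^2\big). \tag{2.9}
$$

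Lemma 2.1 for twice the objective in (2.2), with $Q=\tau_t\|B\cdot\|^2$, reads

$$
2F(w_{t+1})-2\langle y_t,Bw_{t+1}\rangle+\tau_t\|r_{t+1}\|^2\le\tau_t\big(\|Kx_{t+1}\|^2-\|Bw_{t+1}\|^2\big). \tag{2.10}
$$

Finally, squaring $y_{t+1}-y=(y_t-y)-\rho_tr_{t+1}$ gives

$$
2\langle y_t-y,r_{t+1}\rangle-\rho_t\|r_{t+1}\|^2=\rho_t^{-1}\big(\|y_t-y\|^2-\|y_{t+1}-y\|^2\big). \tag{2.11}
$$

Add (2.9)–(2.11). On the left, the terms containing $y_t$ cancel, leaving the right side of (2.8) plus $(\tau_t-\rho_t)\|r_{t+1}\|^2\ge0$. This proves (2.6). ∎

Inequality (2.6) is the one-step estimate (2.25) of [9], evaluated at the optimal solution and with its nonpositive terms removed. The simplification lies in its derivation. Each of the parameters $\theta_t$, $\tau_t$ and $\rho_t$ occurs in just one of (2.9)–(2.11), so allowing them to differ requires no additional algebra.

### 2.2. Convergence results on solving AECCO problems

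We now prove the main theorem. The parameters of [9, Theorem 2.9] are those with $\rho=1$.

**Theorem 2.3.** *Let $\rho>0$, and run Algorithm 1 with*

$$
\theta_t=\tau_t=\frac{\rho N}{t},\qquad\rho_t=\frac{\rho t}{N},\qquad\eta_t=\frac{2L_G+\chi\rho N\|K\|^2}{t}. \tag{2.12}
$$

*Write $\delta_N:=\|Bw_N^{ag}-Kx_N^{ag}-b\|$. Then*

$$
G(x_N^{ag})+F(w_N^{ag})-f^*+\frac{\rho(N-1)}{4}\,\delta_N^2\ \le\ \varepsilon_N:=\frac{2L_GD_{x^*}^2}{N(N-1)}+\frac{\rho R^2}{N-1}. \tag{2.13}
$$

*In particular, the primal residual is at most $\varepsilon_N$. Moreover,*

$$
\delta_N\le\frac{2\sqrt{2L_G/\rho}\;D_{x^*}}{(N-1)\sqrt N}+\frac{2R}{N-1}+\frac{4D_{y^*}}{\rho(N-1)}. \tag{2.14}
$$

*Proof.* Lemma 2.2 applies because $t\le N$ and $\alpha_t\le2/t$. The quantities $t\theta_t=t\tau_t=\rho N$, $t/\rho_t=N/\rho$ and

$$
tP_t(x)=2L_G\|x\|^2+\chi\rho N\big(\|K\|^2\|x\|^2-\|Kx\|^2\big)\ge0
$$

do not depend on $t$. Hence $t$ times (2.6) telescopes. Taking $y=0$, summing over $t=1,\dots,N-1$, and using $y_1=0$ and $Bw_1=Kx_1$, we find

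$$
N(N-1)\Delta_N(0)+\frac N\rho\|y_N\|^2\le P_1(x_1)+\rho N\|Kx_1\|^2=2L_GD_{x^*}^2+\rho NR^2. \tag{2.15}
$$

By (2.4) and (2.3),

$$
t(t+1)r_{t+1}^{ag}-t(t-1)r_t^{ag}=2t\,r_{t+1}=\frac{2N}{\rho}(y_t-y_{t+1}).
$$

Summing gives $y_N=-\frac{\rho(N-1)}{2}r_N^{ag}$, which turns (2.15) into (2.13).

Put $a:=\rho(N-1)/4$. By (2.13) and (1.4), $a\delta_N^2\le\varepsilon_N+D_{y^*}\delta_N$. Therefore $\delta_N\le\sqrt{\varepsilon_N/a}+D_{y^*}/a$, and (2.14) follows from the subadditivity of the square root. ∎

We compare this with [9, Theorem 2.9] by setting $\rho=1$. Firstly, the numerical coefficients in (2.14) are $2\sqrt2$, $2$ and $4$, against $4$, $2\sqrt2$ and $4$ there. Secondly, $\varepsilon_N$ is exactly the primal bound that the proof in [9] yields. The smaller bound printed in that theorem holds for $\rho=1/2$, by (2.13), but fails for $\rho=1$, by Section 3.1. Finally, (2.13) does not use the existence of $y^*$.

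### 2.3. Convergence results on solving UCO problems in bounded domain

In this subsection $B=I$ and $b=0$, and both $X$ and $Y:=\operatorname{dom}F^*$ are bounded, where $F^*$ is the convex conjugate of $F$. Let $D_X$, $D_{X,K}$ and $D_Y$ be the diameters of $X$, $KX$ and $Y\cup\{0\}$, and put

$$
R_X:=\chi\|K\|D_X+(1-\chi)D_{X,K}.
$$

In [9], $D_Y$ is the diameter of $Y$, and the proofs use $y_1=0\in Y$ implicitly. The two definitions agree in that case; see Section 3.2 for the other case.

**Theorem 2.4.** *Let $\rho>0$.*

*a) If $\tau_t=\rho_t=\rho$, $\theta_t=(t-1)\rho/t$ and $\eta_t=(2L_G+\chi\rho t\|K\|^2)/t$, then for every $N\ge2$,*

$$
f(x_N^{ag})-f^*\le\frac{2L_GD_X^2}{N(N-1)}+\frac1N\left(\rho R_X^2+\frac{D_Y^2}{\rho}\right).
$$

*b) If $\theta_t=\tau_t=\rho_t=\rho N/t$ and $\eta_t=(2L_G+\chi\rho N\|K\|^2)/t$, then*

$$
f(x_N^{ag})-f^*\le\frac{2L_GD_X^2}{N(N-1)}+\frac1{N-1}\left(\rho R_X^2+\frac{D_Y^2}{\rho}\right).
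$$

*Proof.* The normalization (2.5) changes $F^*$ by an affine function, so it preserves $Y$. Both parameter choices satisfy the hypotheses of Lemma 2.2.

Since $\tau_t=\rho_t$, optimality in (2.2) says that $y_{t+1}\in\partial F(w_{t+1})\subseteq Y$. Choose $y\in\partial F(Kx_N^{ag})\subseteq Y$, which is possible because $F$ is finite and convex. Then $\|y_t-y\|\le D_Y$ for all $t$, and the subgradient inequality gives $f(x_N^{ag})-f^*\le\Delta_N(y)$.

Multiply (2.6) by $t$ and sum over $t=1,\dots,N-1$. The left side becomes $N(N-1)\Delta_N(y)$. In both cases $c_t:=t/\rho_t$ is increasing and $c_{N-1}\le(N-1)/\rho$. With $c_0:=0$, the multiplier terms on the right therefore contribute at most

$$
\sum_{t=1}^{N-1}(c_t-c_{t-1})\|y_t-y\|^2\le\frac{(N-1)D_Y^2}{\rho}.
$$

In case b), the remaining terms telescope as in (2.15), and their sum is at most $2L_GD_X^2+\rho NR_X^2$.

In case a), put $S(x):=\chi(\|K\|^2\|x\|^2-\|Kx\|^2)\ge0$. Then

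$$
tP_t(x)-2L_G\|x\|^2=\rho(t-1)S(x)+\chi\rho\|K\|^2\|x\|^2=\rho tS(x)+\chi\rho\|Kx\|^2.
$$

Use the first expression at $x_t$ and the second at $x_{t+1}$. With $V_t:=2L_G\|x_t\|^2+\rho(t-1)\big(S(x_t)+\|w_t\|^2\big)\ge0$, the remaining terms at step $t$ equal

$$
V_t-V_{t+1}+\rho\big(\chi\|K\|^2\|x_t\|^2+(1-\chi)\|Kx_{t+1}\|^2\big)\le V_t-V_{t+1}+\rho R_X^2.
$$

Their sum is at most $2L_GD_X^2+(N-1)\rho R_X^2$. Dividing by $N(N-1)$ proves both claims. ∎

For $\rho=D_Y/R_X$, the expression in parentheses in each bound equals $2R_XD_Y$. Parts a) and b) thus give Theorems 2.6 and 2.7 of [9] with the same constants.

## 3. Examples

Two one-dimensional examples explain the places where our statements differ from those printed in [9].

### 3.1. Sharpness of the primal bound

Fix $L_G>0$, $\rho>0$ and $N\ge2$, and put $c:=2L_G+\rho N$ and $s_t:=t(t-1)/2$. Consider (1.1) with

$$
X=[0,\infty),\quad\mathcal W=\mathcal Y=\mathbb R,\quad B=K=1,\quad b=0,\quad G(x)=cx,\quad F=0.
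$$

Then (1.2) holds and $(0,0,0)$ is a saddle point. Run Algorithm 1 with the parameters (2.12) from $x_1=w_1=s_N$.

If $w_t=x_t$ and $y_t=0$, then for either $\chi$ the subproblem (2.1) minimizes $cx+\frac{c}{2t}(x-x_t)^2$ over $x\ge0$. Steps (2.2) and (2.3) then give $w_{t+1}=x_{t+1}$ and $y_{t+1}=0$. By induction, $x_t=s_N-s_t$ for $t\le N$. Hence

$$
x_N^{ag}=\frac1{s_N}\sum_{t=1}^{N-1}t\,x_{t+1}=s_N-\frac1{2s_N}\sum_{t=1}^{N-1}(t^3+t^2)=\frac{s_N}{2}-\frac{2N-1}{6}.
$$

Since $R=D_{x^*}=s_N$, we have $\varepsilon_N=cs_N/2$, and so

$$
G(x_N^{ag})+F(w_N^{ag})-f^*=\left(1-\frac{2(2N-1)}{3N(N-1)}\right)\varepsilon_N.
$$

The factor tends to $1$ and does not depend on $L_G$ or $\rho$. Thus neither term of $\varepsilon_N$ can be multiplied by a constant smaller than $1$.

For instance, $L_G=\rho=1$ and $N=5$ give the iterates $10,9,7,4,0$ and the primal residual $24.5$. The bound printed in [9, Theorem 2.9] is

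$$
\frac{2L_GD_{x^*}^2}{N(N-1)}+\frac{R^2}{2(N-1)}=22.5,
$$

whereas $\varepsilon_5=35$. The rates (1.5) are unaffected by this correction.

### 3.2. The initial multiplier

In Theorem 2.4 a), take $X=[0,1]$, $K=1$, $G=0$, $F(w)=cw$ with $c>0$, and $x_1=w_1=1$. Since $\theta_1=0$ and $y_1=0$, we get $x_2^{ag}=1$ and $f(x_2^{ag})-f^*=c$. This is arbitrarily large, although $Y=\{c\}$ has diameter zero. One must therefore either assume $0\in Y$ or include $0$ in the set defining $D_Y$.

## 4. Conclusion

When the penalty terms of AADMM are treated as proximal terms, its one-step estimate is the sum of two three-point inequalities and one expanded square, combined with the usual inequality for an accelerated step. For AECCO problems the estimate telescopes, and the final multiplier is a scalar multiple of the constraint residual of the output. Both residual bounds then follow from the single inequality (2.13), whose right side is asymptotically sharp.
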